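\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{theorem}

\newtheorem{Lem}{Lemma}[section]
\newtheorem{Def}[Lem]{Definition}
\newtheorem{The}[Lem]{Theorem}
\newtheorem{Prop}[Lem]{Proposition}
\newtheorem{Cor}[Lem]{Corollary}
\newtheorem{Rem}[Lem]{Remark}

\newcommand{\eop}{\hfill \hbox{\rule{6pt}{6pt}}\medskip}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}

\begin{document}

\title{Triangle inequalities and additive duality\\
for Jensen-Shannon-Tsallis divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} A Jensen-Shannon type divergence compares two probability
distributions with their midpoint. We make the two comparisons by Tsallis
relative entropies of independent orders $r,s\geq 0$, not both zero, and ask
when the square root of the average satisfies the triangle inequality,
symmetry not being required. On every finite alphabet with at least two
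letters, this forces either $s=r$ or the additive duality $s=2-r$. In the
first case the inequality holds exactly for $|2r-5|\leq \sqrt{13}$, and the
metric is Hilbertian exactly for $1\leq r\leq 3$. In the second case it holds
exactly for $1/2\leq r\leq 3/2$ and for $r=0,2$. More generally, for $0<r<2$
the largest admissible exponent of the dual divergence is
$\min \{r,2-r,1/2\}$. The same results hold for Fermi-Dirac type divergences.
For Bose-Einstein type divergences of arbitrary positive occupation numbers,
the square root satisfies the triangle inequality exactly when
$1\leq r=s\leq (15+\sqrt{105})/6$ or $\{r,s\}=\{0,2\}$.
\vspace{3mm}

\textbf{Keywords : } Triangle inequality, Tsallis relative entropy,
Jensen-Shannon divergence, additive duality, Hilbertian metric, Fermi-Dirac
divergence and Bose-Einstein divergence \vspace{3mm}

\textbf{2020 Mathematics Subject Classification : } 94A17, 26D15 and 42A82
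\vspace{3mm}

\section{Introduction}

Tsallis statistics \cite{Tsa} is built on the $r$-logarithm
$\ln _{r}x\equiv \frac{x^{1-r}-1}{1-r}$, where $r\geq 0$ and
$\ln _{1}\equiv \log $. For $n\geq 2$, let $\mathcal{P}_{n}$ be the set of
probability distributions $\p=\{p_{1},\cdots ,p_{n}\}$ with positive entries.
The Tsallis relative entropy of $\p,\q\in \mathcal{P}_{n}$ is
\begin{equation}
D_{r}(\p||\q)\equiv -\sum_{j=1}^{n}p_{j}\ln _{r}\frac{q_{j}}{p_{j}}.
\end{equation}
Writing $\mathbf{m}=(\p+\q)/2$, Furuichi and Mitroi \cite{FM} considered two
extensions of the Jensen-Shannon divergence. One is the
Jensen-Shannon-Tsallis divergence
\begin{equation}
JS_{r}(\p||\q)\equiv \frac{1}{2}D_{r}(\p||\mathbf{m})
+\frac{1}{2}D_{r}(\q||\mathbf{m}),
\end{equation}
which, up to normalization, also belongs to a family of Taneja \cite{Tan}.
The other is the dual symmetric divergence
\begin{equation}
JS_{r}^{(ds)}(\p||\q)\equiv \frac{1}{2}D_{r}(\p||\mathbf{m})
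+\frac{1}{2}D_{2-r}(\q||\mathbf{m}),
\end{equation}
which reflects the additive duality $r\leftrightarrow 2-r$ of Tsallis
statistics. It is natural to ask whether some property of the divergence
itself selects $2-r$ as the partner of $r$. We show that the triangle
inequality does so. If the two orders are chosen freely, then the square root
can satisfy this inequality only for the two families above, and we find the
exact range of $r$ in each of them.

It is well known that $\sqrt{JS_{1}}$ is a metric \cite{ES,OV} which embeds
isometrically in a Hilbert space \cite{FT}. The same is known for
$\sqrt{JS_{2}}$ and $\sqrt{JS_{3}}$, because $JS_{2}$ and $JS_{3}$ are
multiples of the triangular discrimination
$\sum_{j}(p_{j}-q_{j})^{2}/(p_{j}+q_{j})$; see \cite{KOV,Fug}. Metric
properties are also known for two other Tsallis extensions. One is the Jensen
difference of the Tsallis entropy \cite{BH,Sra}. In the other, the midpoint
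is replaced by the power mean which minimizes the sum of the two relative
entropies \cite{OV,DP,Sra}. For $r\neq 1$ both differ from $JS_{r}$. The
preprint \cite{CT} asserts that $\sqrt{JS_{r}}$ is a metric for every $r>0$,
but we shall see that this is not correct. We know of no earlier study of the
triangle inequality for $JS_{r}^{(ds)}$.

Section 2 reduces the question to a function of one variable. Section 3
contains the classification (Theorem \ref{the_main}) and the best exponent
for the dual symmetric divergence (Theorem \ref{the_dual}). Hilbert space
embeddings are treated in Section 4, and the Fermi-Dirac and Bose-Einstein
type divergences in Section 5.

\section{Two parameter Jensen-Shannon type divergences}

We always assume that $r,s\geq 0$, $r+s>0$ and $n\geq 2$.

\begin{Def}
\label{def_JS}The Jensen-Shannon-Tsallis divergence of orders $(r,s)$ is
\begin{equation*}
JS_{r,s}(\p||\q)\equiv \frac{1}{2}D_{r}\left( \p\Big|\Big|\frac{\p+\q}{2}
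\right) +\frac{1}{2}D_{s}\left( \q\Big|\Big|\frac{\p+\q}{2}\right) .
\end{equation*}
\end{Def}

Thus $JS_{r,r}=JS_{r}$ and $JS_{r,2-r}=JS_{r}^{(ds)}$.

\begin{Def}
A nonnegative function $d$ of two variables, vanishing exactly on the
diagonal, is a quasi-metric if $d(x,z)\leq d(x,y)+d(y,z)$ for all $x,y,z$. It
is Hilbertian if $d(x,y)=\Vert F(x)-F(y)\Vert $ for some map $F$ into a
Hilbert space.
\end{Def}

By Schoenberg's theorem \cite{Sch}, $d$ is Hilbertian if and only if $d^{2}$
is negative definite. This means that $d$ is symmetric and
$\sum_{i,j}c_{i}c_{j}d(x_{i},x_{j})^{2}\leq 0$ for all finite families of
points $x_{i}$ and real numbers $c_{i}$ with $\sum_{i}c_{i}=0$.

For $-1<t<1$ we put
\begin{equation*}
\varphi _{r}(t)\equiv \frac{(1+t)^{r}-1-rt}{r-1},\qquad
\Phi (t)=\Phi _{r,s}(t)\equiv \varphi _{r}(t)+\varphi _{s}(-t),
\end{equation*}
where $\varphi _{1}(t)\equiv (1+t)\log (1+t)-t$. We use the abbreviations
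$A=1+t$ and $B=1-t$ throughout. Then $\Phi _{r,s}(-t)=\Phi _{s,r}(t)$ and
\begin{equation}
\Phi (0)=\Phi ^{\prime }(0)=0,\qquad
\Phi ^{\prime \prime }(t)=rA^{r-2}+sB^{s-2}>0.  \label{Phi2}
\end{equation}
The expansion at the origin is
\begin{equation}
\Phi (t)=\frac{r+s}{2}t^{2}+\frac{(r-s)(r+s-2)}{6}t^{3}
+\frac{r(r-2)(r-3)+s(s-2)(s-3)}{24}t^{4}+O(t^{5}).  \label{Taylor}
\end{equation}
For $x,m>0$ we have
\begin{equation}
-x\ln _{r}\frac{m}{x}=m\,\varphi _{r}\left( \frac{x-m}{m}\right) +(x-m).
\label{linear}
\end{equation}
The linear terms cancel after summation over two probability distributions,
so that
\begin{equation}
JS_{r,s}(\p||\q)=\sum_{j=1}^{n}k(p_{j},q_{j}),\qquad
k(x,y)\equiv \frac{x+y}{4}\,\Phi \left( \frac{x-y}{x+y}\right) .
\label{kernel}
\end{equation}
The function $k$ is homogeneous of degree one, and it is convex because
$\Phi $ is convex. It extends continuously to $[0,\infty )^{2}$, it vanishes
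on the diagonal and it is positive elsewhere. Since
$\Phi _{0,2}(t)=\Phi _{2,0}(t)=t^{2}=\frac{1}{2}\Phi _{2,2}(t)$, the pairs
$(0,2)$ and $(2,0)$ always behave like the pair $(2,2)$.

\begin{Lem}
\label{lem_red}Fix $n\geq 2$ and $\alpha >0$.
\begin{itemize}
\item[(i)] If $JS_{r,s}^{\alpha }$ is a quasi-metric on $\mathcal{P}_{n}$,
then $k^{\alpha }$ is a quasi-metric on $[0,\infty )$. The converse holds for
$\alpha \leq 1$.

\item[(ii)] $JS_{r,s}$ is negative definite on $\mathcal{P}_{n}$ if and only
if $k$ is negative definite on $[0,\infty )$.
\end{itemize}
\end{Lem}

\textit{Proof}: For $x>0$ and small $\varepsilon >0$, let
$\p_{\varepsilon }(x)=\{\varepsilon x,\frac{1-\varepsilon x}{n-1},\cdots ,
\frac{1-\varepsilon x}{n-1}\}$. By homogeneity and (\ref{Taylor}),
\begin{equation}
JS_{r,s}(\p_{\varepsilon }(x)||\p_{\varepsilon }(y))
=\varepsilon k(x,y)+k(1-\varepsilon x,1-\varepsilon y)
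=\varepsilon k(x,y)+O(\varepsilon ^{2}).  \label{embed}
\end{equation}
Hence both properties pass from $JS_{r,s}$ to $k$. The converse statements
follow from (\ref{kernel}), where for (i) we apply Minkowski's inequality
with exponent $1/\alpha $.
\eop

For $0<\alpha \leq 1/2$ and $0\leq t<1$ we define
\begin{equation*}
G_{r,s}(\alpha ,t)\equiv \left\{ 1+(1-2\alpha )t^{2}\right\}
\Phi _{r,s}^{\prime }(t)-t(1-t^{2})\Phi _{r,s}^{\prime \prime }(t).
\end{equation*}
This function is nonincreasing in $\alpha $ and vanishes at $t=0$. The next
lemma compares $k(x,y)^{\alpha }$ with $|x^{\alpha }-y^{\alpha }|$, an idea
due to Kafka, \"{O}sterreicher and Vincze \cite{KOV} in the symmetric case.

\begin{Lem}
\label{lem_crit}Let $0<\alpha \leq 1/2$. If $G_{r,s}(\alpha ,t)\geq 0$ and
$G_{s,r}(\alpha ,t)\geq 0$ for $0<t<1$, then $k^{\alpha }$ is a quasi-metric.
\end{Lem}

\textit{Proof}: For $0<t<1$, put $W(t)=1-(1-t^{2})^{\alpha }$ and
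$V(t)=(A^{\alpha }-B^{\alpha })^{1/\alpha }$. We claim that
\begin{equation}
\frac{\Phi ^{\prime }}{\Phi }\leq \frac{W^{\prime }}{W}\leq
\frac{V^{\prime }}{V}.  \label{chain}
\end{equation}
Since
\begin{equation*}
\frac{W^{\prime \prime }(t)}{W^{\prime }(t)}
=\frac{1+(1-2\alpha )t^{2}}{t(1-t^{2})},
\end{equation*}
the hypothesis on $G_{r,s}$ says that $\Phi ^{\prime }/W^{\prime }$ is
nonincreasing. Integration from $0$ to $t$ gives
$\Phi (t)\geq W(t)\Phi ^{\prime }(t)/W^{\prime }(t)$, which is the first
inequality. After clearing denominators, the second one reads
\begin{equation*}
2\alpha t(A^{\alpha }-B^{\alpha })\leq (A^{1-\alpha }+B^{1-\alpha })
\left\{ 1-(AB)^{\alpha }\right\} ,
\end{equation*}
that is,
\begin{equation}
(1-2\alpha )t(A^{\alpha }-B^{\alpha })+(A^{1-\alpha }+B^{1-\alpha })
-(A^{\alpha }+B^{\alpha })\geq 0.  \label{WV}
\end{equation}
The binomial series gives
\begin{equation*}
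A^{\beta }+B^{\beta }=2-2\beta (1-\beta )\sum_{l=1}^{\infty }
\frac{t^{2l}}{(2l)!}\prod_{i=2}^{2l-1}(i-\beta ).
\end{equation*}
Comparing the coefficients for $\beta =\alpha $ and
$\beta =1-\alpha \geq \alpha $, we get
$A^{1-\alpha }+B^{1-\alpha }\geq A^{\alpha }+B^{\alpha }$. This proves
(\ref{WV}) and (\ref{chain}).

Thus $\Phi _{r,s}/V$ is nonincreasing on $(0,1)$, and for the same reason so
is $\Phi _{s,r}/V$. For positive $x\neq y$ and $t=\frac{x-y}{x+y}$, the
quotient
\begin{equation*}
\omega (x,y)\equiv \frac{k(x,y)^{\alpha }}{|x^{\alpha }-y^{\alpha }|}
=\left( \frac{\Phi (t)}{2V(|t|)}\right) ^{\alpha }
\end{equation*}
therefore does not decrease when $t$ moves towards $0$ without changing its
sign. If $y$ lies strictly between $x$ and $z$, then $\omega (x,y)$ and
$\omega (y,z)$ are both at least $\omega (x,z)$, whence
\begin{equation*}
k(x,z)^{\alpha }=\omega (x,z)\left( |x^{\alpha }-y^{\alpha }|
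+|y^{\alpha }-z^{\alpha }|\right) \leq k(x,y)^{\alpha }+k(y,z)^{\alpha }.
\end{equation*}
For the other positions of $y$ we use that $k$ is nonnegative, convex and
zero on the diagonal. If $z$ lies between $x$ and $y$, then
$k(x,z)\leq k(x,y)$. If $x$ lies between $y$ and $z$, then
$k(x,z)\leq k(y,z)$.
\eop

\section{Triangle inequalities}

\subsection{Necessary conditions}

There are two obstructions, one near the diagonal and one near the boundary.

\begin{Lem}
\label{lem_nec}Suppose that $k^{\alpha }$ is a quasi-metric for some
$\alpha >0$.
\begin{itemize}
\item[(i)] We have $\alpha \leq 1/2$.

\item[(ii)] If $\alpha =1/2$, then either $r+s=2$, or $r=s$ and
$r^{2}-5r+3\leq 0$.

\item[(iii)] If $r>0$, then $\alpha \leq r$. If $s>0$, then $\alpha \leq s$.
\end{itemize}
\end{Lem}

\textit{Proof}: With $t=\frac{x-y}{x+y}$ we have
\begin{equation*}
\frac{k(x,y)}{(\sqrt{x}-\sqrt{y})^{2}}=\frac{\Phi (t)}{4(1-\sqrt{1-t^{2}})}
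\rightarrow \frac{r+s}{4}\qquad (t\rightarrow 0).
\end{equation*}
We join two positive numbers $x\neq y$ by a chain of $N$ steps along which
the square roots are equally spaced. As $N\rightarrow \infty $, the triangle
inequality gives
\begin{equation*}
k(x,y)^{\alpha }\leq N^{1-2\alpha }\left( \frac{r+s}{4}+o(1)\right)^{\alpha }
|\sqrt{x}-\sqrt{y}|^{2\alpha }.
\end{equation*}
This proves (i). For $\alpha =1/2$ it yields
\begin{equation*}
\Phi (t)\leq (r+s)\left( 1-\sqrt{1-t^{2}}\right)
=\frac{r+s}{2}t^{2}+\frac{r+s}{8}t^{4}+O(t^{6})
\end{equation*}
for both signs of $t$. Hence the cubic term of (\ref{Taylor}) vanishes, that
is, $(r-s)(r+s-2)=0$. If $r=s$, the quartic terms give $(r-2)(r-3)\leq 3$.
This proves (ii).

For (iii), assume that $0<r<\alpha $. As $x\rightarrow 0$, the definition of
$k$ gives
\begin{equation*}
k(x,1)=k(0,1)-\frac{2^{r-2}}{1-r}x^{r}+O(x),\qquad k(0,x)=xk(0,1).
\end{equation*}
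Therefore
$k(0,x)^{\alpha }+k(x,1)^{\alpha }=k(0,1)^{\alpha }-Cx^{r}+o(x^{r})$ with a
constant $C>0$, which contradicts the triangle inequality. The statement on
$s$ follows by exchanging the two variables.
\eop

\subsection{Tsallis type divergences}

From (\ref{Phi2}) we obtain
\begin{align}
\frac{1}{t}\frac{\mathrm{d}}{\mathrm{d}t}G_{r,s}\left( \tfrac{1}{2},t\right)
& =3t\Phi ^{\prime \prime }(t)-(1-t^{2})\Phi ^{\prime \prime \prime }(t)
\notag \\
& =rA^{r-2}\left\{ (r+1)t-(r-2)\right\}
+sB^{s-2}\left\{ (s+1)t+(s-2)\right\} .  \label{dG}
\end{align}
We also note that, since $\tanh $ is increasing and concave on $[0,\infty )$,
\begin{equation}
b\tanh (bu)\leq \max \{1,b^{2}\}\tanh u\qquad (b,u\geq 0).  \label{tanh}
\end{equation}

\begin{Lem}
\label{lem_sym}If $r^{2}-5r+3\leq 0$, then $G_{r,r}(\frac{1}{2},t)\geq 0$ for
$0<t<1$.
\end{Lem}

\textit{Proof}: Put $t=\tanh u$ and $b=|r-2|$. Then $A/B=e^{2u}$, and for
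$s=r$ the right hand side of (\ref{dG}) equals
\begin{equation*}
r(A^{r-2}+B^{r-2})\left\{ (r+1)\tanh u-b\tanh (bu)\right\} .
\end{equation*}
The hypothesis means that $b^{2}\leq r+1$, so this is nonnegative by
(\ref{tanh}). Since $G_{r,r}(\frac{1}{2},0)=0$, the lemma follows.
\eop

\subsection{Dual symmetric divergences}

When $s=2-r$, the function $\Phi $ is in general not even, and its two halves
need different arguments.

\begin{Lem}
\label{lem_dual1}If $0<r\leq 1$, then $G_{r,2-r}(\frac{1}{2},t)\geq 0$ for
$0<t<1$.
\end{Lem}

\textit{Proof}: Let $s=2-r$. The right hand side of (\ref{dG}) is
\begin{equation*}
rs\left\{ A^{-s}\left( 1+\frac{r+1}{s}t\right)
-B^{-r}\left( 1-\frac{s+1}{r}t\right) \right\} .
\end{equation*}
We have $1-\frac{s+1}{r}t\leq 1-2t\leq B^{2}$. Hence this expression is at
least $rs(A^{-s}-B^{s})$, which is nonnegative because $AB\leq 1$.
\eop

\begin{Lem}
\label{lem_dual2}If $1<r<2$ and $\alpha =\min \{2-r,1/2\}$, then
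$G_{r,2-r}(\alpha ,t)\geq 0$ for $0<t<1$.
\end{Lem}

\textit{Proof}: Put $a=r-1\in (0,1)$ and $c=1-2\alpha =\max \{0,2a-1\}$. Then
\begin{equation*}
a\Phi ^{\prime }(t)=(1+a)A^{a}+(1-a)B^{-a}-2.
\end{equation*}
Together with (\ref{Phi2}), this gives
\begin{equation}
aG_{r,2-r}(\alpha ,t)=(1+a)A^{a}X+(1-a)B^{-a}Y-2(1+ct^{2}),  \label{aG}
\end{equation}
where
\begin{equation*}
X=1-at+(a+c)t^{2},\qquad Y=1-at-(a-c)t^{2}.
\end{equation*}
Clearly $X>0$. Since $a\geq c$, we also have
$Y\geq 1-2a+c=\max \{1-2a,0\}$. We may therefore insert into (\ref{aG}) the
Taylor estimates
\begin{equation*}
A^{a}\geq T_{1},\qquad B^{-a}\geq T_{2}+\frac{a(1+a)(2+a)}{6}t^{3},
\end{equation*}
where $T_{1}=1+at-\frac{a(1-a)}{2}t^{2}$ and
$T_{2}=1+at+\frac{a(1+a)}{2}t^{2}$. From
\begin{align*}
(1+a)T_{1}+(1-a)T_{2}& =2+2at, \\
(1+a)T_{1}-(1-a)T_{2}& =2a+2a^{2}t-a(1-a^{2})t^{2}
\end{align*}
we get
\begin{equation*}
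(1+a)T_{1}X+(1-a)T_{2}Y-2(1+ct^{2})=2a(c+a^{2})t^{3}-a^{2}(1-a^{2})t^{4}.
\end{equation*}
Using $c\geq 0$ and $t^{4}\leq t^{3}$, we arrive at
\begin{equation}
\frac{G_{r,2-r}(\alpha ,t)}{t^{3}}\geq a^{3}+a(2a-1)
+\frac{(1-a^{2})(2+a)}{6}\max \{1-2a,0\}.  \label{poly}
\end{equation}
For $a\geq 1/2$ the right hand side is positive. For $a<1/2$ we have
\begin{equation*}
(1-a^{2})(2+a)=2+a(1-2a)-a^{3}\geq \frac{15}{8},
\end{equation*}
so the right hand side of (\ref{poly}) is at least
$a^{3}-(1-2a)(a-\frac{5}{16})$. This is positive for $a\leq \frac{5}{16}$. It
is also positive for $\frac{5}{16}<a<\frac{1}{2}$, because there
\begin{equation*}
(1-2a)\left( a-\frac{5}{16}\right) \leq \frac{9}{512}
<\left( \frac{5}{16}\right) ^{3}<a^{3}.
\end{equation*}
\eop

These lemmas determine the admissible exponents for the dual symmetric
divergence.

\begin{The}
\label{the_dual}Let $n\geq 2$, $0<r<2$ and $\alpha >0$. Then
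$\big( JS_{r}^{(ds)}\big) ^{\alpha }$ is a quasi-metric on $\mathcal{P}_{n}$
if and only if
\begin{equation*}
\alpha \leq \min \left\{ r,\,2-r,\,\tfrac{1}{2}\right\} .
\end{equation*}
It is symmetric only for $r=1$.
\end{The}

\textit{Proof}: The condition is necessary by Lemmas \ref{lem_red} and
\ref{lem_nec}. If it holds, then Lemmas \ref{lem_dual1} and \ref{lem_dual2}
and the monotonicity of $G$ in $\alpha $ show that $G_{r,2-r}(\alpha ,t)$ and
$G_{2-r,r}(\alpha ,t)$ are nonnegative. So Lemmas \ref{lem_crit} and
\ref{lem_red} apply. Finally, for $r\neq 1$ we have
$\Phi (t)=(A^{r}-B^{2-r}-2t)/(r-1)$, which gives $k(1,0)=2^{r-1}k(0,1)$. Thus
$k$ is not symmetric, and by continuity and (\ref{embed}) neither is
$JS_{r}^{(ds)}$.
\eop

We can now answer the question of the Introduction.

\begin{The}
\label{the_main}Let $n\geq 2$, $r,s\geq 0$ and $r+s>0$. Then
$\sqrt{JS_{r,s}}$ is a quasi-metric on $\mathcal{P}_{n}$ if and only if one
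of the following conditions holds:
\begin{itemize}
\item[(i)] $s=r$ and
$\dfrac{5-\sqrt{13}}{2}\leq r\leq \dfrac{5+\sqrt{13}}{2}$;

\item[(ii)] $s=2-r$ and
$r\in \left[ \frac{1}{2},\frac{3}{2}\right] \cup \{0,2\}$.
\end{itemize}
\end{The}

\textit{Proof}: The necessity is contained in Lemmas \ref{lem_red} and
\ref{lem_nec}. Condition (i) is sufficient by Lemmas \ref{lem_sym},
\ref{lem_crit} and \ref{lem_red}. In (ii), the values $r=0,2$ reduce to the
pair $(2,2)$, and the others are covered by Theorem \ref{the_dual}.
\eop

\begin{Rem}
For $r=1$, Theorem \ref{the_dual} gives the metric property of
$\sqrt{JS_{1}}$ \cite{ES,OV} and the optimality of the exponent $1/2$
\cite{Oka}. It may also be compared with a theorem of Csisz\'{a}r and Fischer
\cite{CF}: for $0<r<1$, the largest exponent which turns the Jeffreys-Tsallis
divergence $D_{r}(\p||\q)+D_{r}(\q||\p)$ into a metric is $\min \{r,1-r\}$.
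\end{Rem}

\begin{Rem}
The interval in Theorem \ref{the_main}(i) is approximately $[0.697,4.303]$.
Theorem 2.1 of \cite{CT} states that $\sqrt{k}$ is a metric whenever
$s=r>0$, and this fails outside that interval. For example, if $r=s=5$, then
$\Phi (t)=5t^{2}+\frac{5}{2}t^{4}$ and
\begin{equation*}
\sqrt{k(1,4)}\simeq 1.629,\qquad \sqrt{k(1,2)}+\sqrt{k(2,4)}\simeq 1.601.
\end{equation*}
\end{Rem}

\section{Hilbertian divergences}

Fuglede \cite{Fug} described homogeneous negative definite kernels by means
of the spirals $x\mapsto x^{1/2+i\lambda }$, and this was applied to $JS_{1}$
in \cite{FT}. We follow this approach. The weight which belongs to $JS_{r}$
can be computed, and its sign is governed by the following lemma.

\begin{Lem}
\label{lem_gamma}Let $v_{1},v_{2}>0$. For $\lambda \geq 0$, let
$\theta (\lambda )$ be the continuous argument of
$\Gamma (v_{2}+i\lambda )\Gamma (v_{1}-i\lambda )$ with $\theta (0)=0$. Then
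$\theta (\lambda )$ has the sign of $v_{2}-v_{1}$ for $\lambda >0$, and it
tends to $(v_{2}-v_{1})\pi /2$ as $\lambda \rightarrow \infty $. If
$|v_{2}-v_{1}|\leq 1$, then $|\theta (\lambda )|<\pi /2$.
\end{Lem}

\textit{Proof}: By the partial fraction expansion of
$\Gamma ^{\prime }/\Gamma $, we have
\begin{equation*}
\theta (\lambda )=\int_{v_{1}}^{v_{2}}S(v,\lambda )\,\mathrm{d}v,\qquad
S(v,\lambda )\equiv \mathrm{Im}\,\frac{\Gamma ^{\prime }(v+i\lambda )}
{\Gamma (v+i\lambda )}
=\sum_{l=0}^{\infty }\frac{\lambda }{(v+l)^{2}+\lambda ^{2}}.
\end{equation*}
For $\lambda >0$ the series is positive. Comparison with an integral shows
that it differs from $\arctan (\lambda /v)$ by at most $1/\lambda $, which
gives the limit. Its integral over an interval $[v_{0},v_{0}+1]$ with
$v_{0}>0$ equals $\arctan (\lambda /v_{0})<\pi /2$, which gives the last
assertion.
\eop

\begin{Lem}
\label{lem_spec}For $s=r>1/2$ and $x,y\geq 0$, we have
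\begin{equation}
k(x,y)=\int_{-\infty }^{\infty }\left\vert x^{1/2+i\lambda }
-y^{1/2+i\lambda }\right\vert ^{2}w_{r}(\lambda )\,\mathrm{d}\lambda ,
\label{spec}
\end{equation}
where
\begin{equation*}
w_{r}(\lambda )\equiv \frac{2^{r-1}}{\pi \Gamma (r)}\,
\frac{\mathrm{Re}\left[ \Gamma (r-\frac{1}{2}+i\lambda )
\Gamma (\frac{3}{2}-i\lambda )\right] }{1+4\lambda ^{2}}.
\end{equation*}
The function $w_{r}$ is nonnegative on $\mathbb{R}$ if and only if
$1\leq r\leq 3$.
\end{Lem}

\textit{Proof}: The function $w_{r}$ is even and continuous, and it decays
exponentially by Stirling's formula. By continuity and homogeneity we may
take $y=1$ and $x>0$. For $f(x)=k(x,1)$, formulas (\ref{Phi2}) and
(\ref{kernel}) give
\begin{equation*}
f^{\prime \prime }(x)=\frac{1}{(1+x)^{3}}\Phi ^{\prime \prime }
\left( \frac{x-1}{x+1}\right) =r2^{r-2}\frac{1+x^{r-2}}{(1+x)^{r+1}}.
\end{equation*}
We apply the beta integral
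\begin{equation}
\int_{0}^{\infty }\frac{x^{z-1}}{(1+x)^{r+1}}\,\mathrm{d}x
=\frac{\Gamma (z)\Gamma (r+1-z)}{\Gamma (r+1)}
\qquad (0<\mathrm{Re}\,z<r+1)  \label{beta}
\end{equation}
with $z=\frac{3}{2}+i\lambda $ and $z=r-\frac{1}{2}+i\lambda $, and obtain
\begin{equation*}
\int_{0}^{\infty }x^{3/2}f^{\prime \prime }(x)\,x^{i\lambda }\,
\frac{\mathrm{d}x}{x}=\pi (1+4\lambda ^{2})w_{r}(\lambda ).
\end{equation*}
Fourier inversion in the variable $\log x$ yields
\begin{equation*}
f^{\prime \prime }(x)=\int_{-\infty }^{\infty }\frac{1+4\lambda ^{2}}{2}\,
x^{-3/2}\cos (\lambda \log x)\,w_{r}(\lambda )\,\mathrm{d}\lambda .
\end{equation*}
The factor in front of $w_{r}(\lambda )$ is the second derivative of
$|x^{1/2+i\lambda }-1|^{2}$. Both this function and $f$ vanish at $x=1$
together with their first derivatives. Integrating twice, we get
(\ref{spec}).

Now $w_{r}(\lambda )$ has the sign of $\cos \theta (|\lambda |)$, where
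$\theta $ is as in Lemma \ref{lem_gamma} with $v_{2}-v_{1}=r-2$. If
$|r-2|\leq 1$, this is positive. If $|r-2|>1$, then $|\theta |$ runs
continuously from $0$ to a limit larger than $\pi /2$, so $w_{r}$ takes
negative values.
\eop

\begin{The}
\label{the_hilbert}Let $n\geq 2$, $r,s\geq 0$ and $r+s>0$. Then
$\sqrt{JS_{r,s}}$ is Hilbertian on $\mathcal{P}_{n}$ if and only if
$1\leq r=s\leq 3$ or $\{r,s\}=\{0,2\}$.
\end{The}

\textit{Proof}: The sufficiency follows from Lemmas \ref{lem_spec} and
\ref{lem_red}. Conversely, let $\sqrt{JS_{r,s}}$ be Hilbertian and
$\{r,s\}\neq \{0,2\}$. It is then a symmetric quasi-metric, so $s=r>1/2$ by
Theorems \ref{the_dual} and \ref{the_main}. By Lemma \ref{lem_red}, we can
write $k(x,y)=\Vert F(x)-F(y)\Vert ^{2}$ in a real Hilbert space, with
$F(0)=0$. For $x,y>0$, formula (\ref{spec}) gives
\begin{equation*}
\left\langle \frac{F(x)}{\sqrt{x}},\frac{F(y)}{\sqrt{y}}\right\rangle
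=\frac{k(x,0)+k(y,0)-k(x,y)}{2\sqrt{xy}}
=\int_{-\infty }^{\infty }e^{i\lambda (\log x-\log y)}w_{r}(\lambda )\,
\mathrm{d}\lambda .
\end{equation*}
Thus the Fourier transform of $w_{r}$ is a positive definite function.
Bochner's theorem and the uniqueness of Fourier transforms imply
$w_{r}\geq 0$, whence $1\leq r\leq 3$.
\eop

\begin{Rem}
For $r=1$ the weight reduces to
$w_{1}(\lambda )=\frac{1}{2(1+4\lambda ^{2})\cosh \pi \lambda }$, and we
recover the embedding of the Jensen-Shannon metric given in \cite{FT}.
\end{Rem}

When all alphabet sizes are considered together, a change of the exponent
does not enlarge the range of orders.

\begin{Cor}
Let $r,\alpha >0$. If $JS_{r}^{\alpha }$ is Hilbertian on $\mathcal{P}_{n}$
for every $n\geq 2$, then $1\leq r\leq 3$.
\end{Cor}

\textit{Proof}: By continuity, $JS_{r}^{2\alpha }$ remains negative definite
when zero entries are allowed. Take finitely many
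$\p^{i}\in \mathcal{P}_{2}$ and real $c_{i}$ with $\sum_{i}c_{i}=0$, and put
$d_{ij}=JS_{r}(\p^{i}||\p^{j})$. Let $\mathbf{e}_{1},\cdots ,\mathbf{e}_{M}$
be the point masses on $M$ letters. We consider the distributions
$\p^{i,l}=(\varepsilon \p^{i},(1-\varepsilon )\mathbf{e}_{l})$ on $M+2$
letters. For $l\neq l^{\prime }$ we have
\begin{equation*}
JS_{r}(\p^{i,l}||\p^{j,l^{\prime }})=\varepsilon d_{ij}+(1-\varepsilon )C,
\qquad C=2k(1,0)>0.
\end{equation*}
Giving $\p^{i,l}$ the coefficient $c_{i}/M$ and letting
$M\rightarrow \infty $, we get
\begin{equation*}
\sum_{i,j}c_{i}c_{j}\left\{ \varepsilon d_{ij}+(1-\varepsilon )C
\right\} ^{2\alpha }\leq 0\qquad (0<\varepsilon <1).
\end{equation*}
The left hand side vanishes at $\varepsilon =0$, and its derivative there is
$2\alpha C^{2\alpha -1}\sum_{i,j}c_{i}c_{j}d_{ij}$. Hence $JS_{r}$ is
negative definite on $\mathcal{P}_{2}$, and Theorem \ref{the_hilbert}
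applies.
\eop

\section{Fermi-Dirac and Bose-Einstein type divergences}

The Fermi-Dirac-Tsallis and Bose-Einstein-Tsallis divergences of \cite{FM}
are
\begin{align*}
D_{r}^{FD}(\p||\q)& \equiv -\sum_{j=1}^{n}p_{j}\ln _{r}\frac{q_{j}}{p_{j}}
-\sum_{j=1}^{n}(1-p_{j})\ln _{r}\frac{1-q_{j}}{1-p_{j}}, \\
D_{r}^{BE}(\p||\q)& \equiv -\sum_{j=1}^{n}p_{j}\ln _{r}\frac{q_{j}}{p_{j}}
+\sum_{j=1}^{n}(1+p_{j})\ln _{r}\frac{1+q_{j}}{1+p_{j}}.
\end{align*}
They were defined there for probability distributions. We use the same
formulas for arbitrary vectors of mean occupation numbers, which range over
$(0,1)^{n}$ for fermions and over $(0,\infty )^{n}$ for bosons.

\begin{Def}
The divergences $JS_{r,s}^{FD}$ and $JS_{r,s}^{BE}$ are obtained from
Definition \ref{def_JS} by replacing $D$ with $D^{FD}$ and $D^{BE}$,
respectively.
\end{Def}

Here the linear terms of (\ref{linear}) cancel for each $j$ separately, so
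that
\begin{align}
JS_{r,s}^{FD}(\p||\q)& =\sum_{j=1}^{n}\left\{ k(p_{j},q_{j})
+k(1-p_{j},1-q_{j})\right\} ,  \label{FD} \\
JS_{r,s}^{BE}(\p||\q)& =\sum_{j=1}^{n}\left\{ k(p_{j},q_{j})
-k(1+p_{j},1+q_{j})\right\} .  \label{BE}
\end{align}

\begin{Prop}
Theorems \ref{the_dual}, \ref{the_main} and \ref{the_hilbert} remain true
with $JS_{r,s}^{FD}$ in place of $JS_{r,s}$, both on $\mathcal{P}_{n}$ and on
$(0,1)^{n}$.
\end{Prop}

\textit{Proof}: By (\ref{FD}), the divergence is a sum of values of $k$.
Moreover, as $\varepsilon \rightarrow 0$, the quantity
$\varepsilon ^{-1}JS_{r,s}^{FD}(\p_{\varepsilon }(x)||\p_{\varepsilon }(y))$
tends to $2k(x,y)$ if $n=2$ and to $k(x,y)$ if $n\geq 3$. Hence the proof of
Lemma \ref{lem_red} applies on both domains, and symmetry also passes to $k$.
\eop

The Bose-Einstein case is different, since (\ref{BE}) contains a difference.
We put
\begin{equation*}
g(u)\equiv \frac{1}{2}\left\{ t\Phi ^{\prime }(t)-\Phi (t)\right\} ,\qquad
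t=\tanh u,\quad u\in \mathbb{R}.
\end{equation*}
Then $g(0)=0$ and
$g^{\prime }(u)=\frac{1}{2}t(1-t^{2})\Phi ^{\prime \prime }(t)$. In
particular,
\begin{equation}
g^{\prime }(u)=\frac{r\sinh u\,\cosh ((r-2)u)}{\cosh ^{r+1}u}\qquad
\text{if }s=r.  \label{gprime}
\end{equation}
Differentiating (\ref{kernel}), we find that
$-(\partial _{x}+\partial _{y})k(x,y)=g(\frac{1}{2}\log \frac{x}{y})$.
Therefore
\begin{equation}
JS_{r,s}^{BE}(\p||\q)=\sum_{j=1}^{n}\int_{0}^{1}g\left( \frac{1}{2}\log
\frac{p_{j}+v}{q_{j}+v}\right) \mathrm{d}v.  \label{shift}
\end{equation}
For $r=s=1$ we have $g(u)=\log \cosh u$. In that case such integrals over
shifts were used by Virosztek \cite{Vir} and Sra \cite{Sra}, and the metric
property of $\sqrt{JS_{1,1}^{BE}}$ follows from \cite[Theorem 3.1]{Sra}.

\begin{Lem}
\label{lem_BE1}The function $\sqrt{g}$ is subadditive on $\mathbb{R}$ if and
only if $1\leq r=s\leq (15+\sqrt{105})/6$ or $\{r,s\}=\{0,2\}$.
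\end{Lem}

\textit{Proof}: Suppose that $\sqrt{g}$ is subadditive. Then
$g(u)\leq N^{2}g(u/N)$ for all positive integers $N$, so
\begin{equation}
g(u)\leq \frac{r+s}{4}u^{2}\qquad (u\in \mathbb{R}).  \label{quad}
\end{equation}
If $0<s<1$, then $g^{\prime }(u)\geq \frac{s}{2}tAB^{s-1}$ grows
exponentially as $u\rightarrow \infty $, which contradicts (\ref{quad}). The
case $0<r<1$ is excluded in the same way by letting $u\rightarrow -\infty $.
Next, $u^{2}=t^{2}+\frac{2}{3}t^{4}+O(t^{6})$, and the coefficient of $t^{l}$
in $2g$ is $l-1$ times that in (\ref{Taylor}). So (\ref{quad}) gives
$(r-s)(r+s-2)=0$, and for $s=r$ it gives $(r-2)(r-3)\leq 8/3$, that is,
\begin{equation}
(r-2)^{2}+\frac{1}{3}\leq r+1.  \label{BEcond}
\end{equation}
For $r\geq 1$, this is equivalent to $r\leq (15+\sqrt{105})/6$. The only
pairs with $r+s=2$ and $r,s\notin (0,1)$ are $(1,1)$, $(0,2)$ and $(2,0)$.
This proves the necessity.

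For the converse we may assume that $s=r\geq 1$ and that (\ref{BEcond})
holds. Let $u>0$ and $b=|r-2|$. By (\ref{gprime}),
\begin{equation*}
E\equiv \frac{\mathrm{d}}{\mathrm{d}u}\log \frac{g^{\prime }(u)}{u}
=\frac{1}{t}-\frac{1}{u}+b\tanh (bu)-(r+1)t.
\end{equation*}
From $u=t+\frac{t^{3}}{3}+\frac{t^{5}}{5}+\cdots
\leq t+\frac{t^{3}}{3(1-t^{2})}$ we get
\begin{equation*}
\frac{1}{t}-\frac{1}{u}\leq \frac{t}{3-2t^{2}}\leq \frac{t+2t^{3}}{3}\leq t.
\end{equation*}
If $1\leq r\leq 4$, then $\max \{1,b^{2}\}\leq r$, and (\ref{tanh}) gives
$E\leq 0$. If $r>4$, then $b>2$, and the concavity of $\tanh $ gives
\begin{equation*}
b\tanh (bu)\leq \frac{b^{2}}{2}\tanh (2u)=\frac{b^{2}t}{1+t^{2}}
\leq b^{2}t-2t^{3}.
\end{equation*}
Hence $E\leq (\frac{1}{3}+b^{2}-r-1)t\leq 0$ by (\ref{BEcond}). In both cases
$g^{\prime }(u)/u$ is nonincreasing on $(0,\infty )$. Integration gives
$2g(u)\geq ug^{\prime }(u)$, so $\sqrt{g(u)}/u$ is nonincreasing too. Thus
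$\sqrt{g}$ is subadditive on $[0,\infty )$. It is also increasing there and
even, so it is subadditive on $\mathbb{R}$.
\eop

\begin{Lem}
\label{lem_BE2}If $1\leq r=s\leq 3$, then $g(u_{1}-u_{2})$ is a negative
definite function of $(u_{1},u_{2})\in \mathbb{R}^{2}$.
\end{Lem}

\textit{Proof}: By continuity in $r$ we may assume that $r>1$. With
$x=e^{2u}$, formula (\ref{gprime}) becomes
\begin{equation*}
g^{\prime }(u)=r2^{r-1}\frac{x^{2}-x+x^{r}-x^{r-1}}{(1+x)^{r+1}}.
\end{equation*}
Applying (\ref{beta}) to the four terms and using
$\Gamma (z+1)=z\Gamma (z)$, we obtain
\begin{equation*}
\sigma (\lambda )\equiv \int_{-\infty }^{\infty }g^{\prime }(u)
\sin (2\lambda u)\,\mathrm{d}u=\frac{2^{r-1}}{\Gamma (r)}\,\mathrm{Im}
\left[ (r-2+2i\lambda )\Gamma (r-1+i\lambda )\Gamma (1-i\lambda )\right] .
\end{equation*}
Let $\lambda >0$. For $2\leq r\leq 3$, the argument of $r-2+2i\lambda $ lies
in $(0,\pi /2]$, and that of the product of the two gamma functions lies in
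$[0,\pi /2)$ by Lemma \ref{lem_gamma}. For $1<r<2$, these arguments lie in
$(\pi /2,\pi )$ and $(-\pi /2,0)$, respectively. In both cases their sum lies
in $(0,\pi )$, so $\sigma (\lambda )>0$. Fourier inversion and one
integration give
\begin{equation*}
g(u)=\frac{1}{\pi }\int_{0}^{\infty }\left\{ 1-\cos (2\lambda u)\right\}
\frac{\sigma (\lambda )}{\lambda }\,\mathrm{d}\lambda .
\end{equation*}
The lemma follows, because $1-\cos (2\lambda (u_{1}-u_{2}))
=\frac{1}{2}|e^{2i\lambda u_{1}}-e^{2i\lambda u_{2}}|^{2}$.
\eop

\begin{The}
\label{the_BE}Let $r,s\geq 0$ and $r+s>0$, and consider
$\sqrt{JS_{r,s}^{BE}}$ on $(0,\infty )^{n}$.
\begin{itemize}
\item[(i)] It is a quasi-metric if and only if
$1\leq r=s\leq \dfrac{15+\sqrt{105}}{6}$ or $\{r,s\}=\{0,2\}$.

\item[(ii)] It is Hilbertian if and only if $1\leq r=s\leq 3$ or
$\{r,s\}=\{0,2\}$.
\end{itemize}
\end{The}

\textit{Proof}: The conditions are sufficient by (\ref{shift}), together with
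Lemma \ref{lem_BE1} and Minkowski's inequality for (i), and with Lemma
\ref{lem_BE2} for (ii). For the necessity, let $\p$ and $\q$ differ only in
their first entries $p_{1}=Lx$ and $q_{1}=Ly$. As $L\rightarrow \infty $,
formula (\ref{shift}) shows that $JS_{r,s}^{BE}(\p||\q)$ tends to
$g(\frac{1}{2}\log \frac{x}{y})$. So the triangle inequality makes $\sqrt{g}$
subadditive, and Lemma \ref{lem_BE1} gives (i). As $L\rightarrow 0$, formula
(\ref{BE}) shows that $L^{-1}JS_{r,s}^{BE}(\p||\q)$ tends to $k(x,y)$. So
negative definiteness passes to $k$, and Lemma \ref{lem_red} and Theorem
\ref{the_hilbert} give (ii).
\eop

\begin{Rem}
The upper bound in (i) is approximately $4.208$, and every quasi-metric in
(i) is symmetric. Thus the nonsymmetric quasi-metrics of Theorem
\ref{the_main}(ii) persist for fermions, but not for bosons with unbounded
occupation numbers.
\end{Rem}

\section{Concluding remarks}

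The restriction to $s=r$ or $s=2-r$ extends to some of the quasilinear
divergences discussed in \cite{FM}. The R\'{e}nyi divergence of order $r$,
and each Sharma-Mittal divergence built on $\sum_{j}p_{j}^{r}q_{j}^{1-r}$, is
a function of $D_{r}$ of the form $D_{r}+O(D_{r}^{2})$ near zero. If such
divergences are used in Definition \ref{def_JS}, then the left hand side of
(\ref{embed}) is still $\varepsilon k(x,y)+O(\varepsilon ^{2})$. Hence the
conditions of Theorems \ref{the_main} and \ref{the_hilbert} remain necessary
for them. We have not determined when these conditions are sufficient.

Two further questions remain. The first is to find the largest admissible
exponent of $JS_{r,s}$ for the pairs not covered by Theorems \ref{the_dual}
and \ref{the_main}. The second concerns the restriction of $JS_{r,s}^{BE}$ to
$\mathcal{P}_{n}$. The condition of Theorem \ref{the_BE}(i) is sufficient
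there, but our proof of its necessity uses large occupation numbers, so the
range on $\mathcal{P}_{n}$ may be larger.

\begin{thebibliography}{99}

\bibitem{BH} J. Bri\"{e}t and P. Harremo\"{e}s, Properties of classical and
quantum Jensen-Shannon divergence, Phys. Rev. A 79 (2009), 052311.

\bibitem{CF} I. Csisz\'{a}r and J. Fischer, Informationsentfernungen im Raum
der Wahrscheinlichkeitsverteilungen, Magyar Tud. Akad. Mat. Kutat\'{o} Int.
K\"{o}zl. 7 (1962), 159--180.

\bibitem{CT} G. A. T. F. da Costa and I. J. Taneja, Generalized symmetric
divergence measures and metric spaces, arXiv:1105.2707.

\bibitem{DP} N. De Ponti, Metric properties of homogeneous and spatially
inhomogeneous $F$-divergences, arXiv:1902.06305.

\bibitem{ES} D. M. Endres and J. E. Schindelin, A new metric for probability
distributions, IEEE Trans. Inform. Theory 49 (2003), 1858--1860.

\bibitem{Fug} B. Fuglede, Spirals in Hilbert space: with an application in
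information theory, Expo. Math. 23 (2005), 23--45.

\bibitem{FT} B. Fuglede and F. Tops\o e, Jensen-Shannon divergence and
Hilbert space embedding, Proc. IEEE Int. Symp. Inform. Theory (2004), 31.

\bibitem{FM} S. Furuichi and F.-C. Mitroi, Mathematical inequalities for some
divergences, Physica A 391 (2012), 388--400; arXiv:1104.5603.

\bibitem{KOV} P. Kafka, F. \"{O}sterreicher and I. Vincze, On powers of
$f$-divergences defining a distance, Studia Sci. Math. Hungar. 26 (1991),
415--422.

\bibitem{Oka} K. Okamura, Metrization of powers of the Jensen-Shannon
divergence, Kybernetika 61 (2025), 481--491.

\bibitem{OV} F. \"{O}sterreicher and I. Vajda, A new class of metric
divergences on probability spaces and its applicability in statistics, Ann.
Inst. Statist. Math. 55 (2003), 639--653.

\bibitem{Sch} I. J. Schoenberg, Metric spaces and positive definite
functions, Trans. Amer. Math. Soc. 44 (1938), 522--536.

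\bibitem{Sra} S. Sra, Metrics induced by Jensen-Shannon and related
divergences on positive definite matrices, arXiv:1911.02643.

\bibitem{Tan} I. J. Taneja, Generalized symmetric divergence measures and
inequalities, arXiv:math/0501301.

\bibitem{Tsa} C. Tsallis, Possible generalization of Boltzmann-Gibbs
statistics, J. Stat. Phys. 52 (1988), 479--487.

\bibitem{Vir} D. Virosztek, The metric property of the quantum Jensen-Shannon
divergence, Adv. Math. 380 (2021), 107595.

\end{thebibliography}

\end{document}
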